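\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\g{{\bf g}}
\def\h{{\bf h}}
\def\Sric{S_{ric}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\erfinv}{erfinv}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the lowered and lifted bounds on restricted isometry constants of Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Restricted isometry constants measure how much a matrix $A$ can stretch or shrink a sparse vector. For Gaussian matrices in the linear regime, Stojnic \cite{StoRic} obtained a lowered bound on the upper constant and a lifted bound on the lower one. His proofs combine the comparison theorems of Slepian and Gordon with saddle-point asymptotics and concentration of measure. We derive both bounds from a single estimate on the largest distance of $A\x$ from a sphere of arbitrary radius. The two bounds correspond to two choices of the radius. The proof is self-contained and consists of one Gaussian integration by parts and two scalar inequalities. The estimate holds in finite dimensions and gives exponentially small failure probabilities.

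\vspace*{0.25in} \noindent {\bf Index Terms: Restricted isometry constants; Gaussian matrices; compressed sensing}.

\section{Introduction}
\label{sec:intro}

The subject of this paper is the action of a Gaussian matrix on sparse vectors. The question comes from compressed sensing, where a sparse $\tilde{\x}\in\mathbb{R}^n$ is to be recovered from $m<n$ measurements $\y=A\tilde{\x}$, usually by minimizing $\|\x\|_1$ subject to $A\x=\y$. Cand\`es and Tao \cite{CT} showed that this succeeds when a multiple of $A$ nearly preserves the lengths of sparse vectors. The relevant quantities are
\begin{equation}
\xi_{uric}=\max_{\x\in\Sric}\|A\x\|_2,\qquad \xi_{lric}=\min_{\x\in\Sric}\|A\x\|_2,\label{eq:ric}
\end{equation}
where $\Sric$ is the set of unit vectors in $\mathbb{R}^n$ with at most $k$ nonzero entries. (Vectors with exactly $k$ nonzero entries are dense in $\Sric$ and give the same values.) Throughout, $A$ is an $m\times n$ matrix of independent standard normals. The linear regime is the limit $n\to\infty$ with $m/n\to\alpha$ and $k/n\to\beta$.

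The estimates of (\ref{eq:ric}) in \cite{CT}, and their refinements by Blanchard, Cartis and Tanner \cite{BCT} and by Bah and Tanner \cite{BT}, rest on union bounds over submatrices. Stojnic \cite[Theorems 1 and 2]{StoRic} used exponential moments of Gaussian processes instead, and his tables show an improvement on \cite{BT}. Those two theorems are the results we reprove.

The argument of \cite{StoRic}, much of which is carried out in \cite{StoHop}, starts from $\|A\x\|_2=\max_{\|\y\|_2=1}\y^TA\x$. This makes $\xi_{uric}$ a max-max and $\xi_{lric}$ a min-max of a doubly indexed process. The first is treated by Slepian's theorem \cite{Slepian} and the second by Gordon's \cite{Gordon85,Gordon88}. One then needs the asymptotics of $Ee^{\lambda\|\g\|_2}$ and of $Ee^{-\lambda\|\g\|_2}$ for a Gaussian vector $\g$, and concentration of measure to pass from means to probabilities. Later, Stojnic \cite{StoMax} obtained both comparisons by interpolating a smoothed maximum of $\pm\|A\x\|_2$. That paper is the closest to ours. It differentiates the norm explicitly and integrates by parts term by term, which already in the unlifted case takes equations (9)--(46) there.

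Our proof is shorter for three reasons.
\begin{enumerate}
\item We compare covariances of Gaussian \emph{vectors} before applying any function to them. The difference vanishes on the diagonal blocks, so the function's second derivatives never enter, and the interpolation derivative can be read off at once. This works for every Lipschitz function and needs neither the index $\y$ nor a min-max.
\item The function may therefore be the distance to a sphere, which is neither convex nor concave. A single application then controls both constants.
\item With the radius of the sphere left free, the density of $\|\g\|_2$ is bounded by a multiple of a normal density centered at that radius. This pointwise bound replaces both saddle-point evaluations.
\end{enumerate}
We also keep the exponential moment to the end, so that Markov's inequality does the work of concentration.

Several ingredients are borrowed. Gaussian interpolation is the classical method behind the comparison theorems; see Kahane \cite{Kahane}, and Chatterjee \cite{Chatterjee} for its use with a smoothed maximum. The auxiliary Gaussians are Gordon's \cite{Gordon88}, and the interpolation path is that of \cite{StoMax}. The inequality in Lemma \ref{lem:lip} could also be deduced from Gordon's theorem, by writing a Lipschitz function as a supremum of cones; what we offer is its direct proof and the way it is used. Exponential moments come from \cite{StoHop,StoRic}, and (\ref{eq:sparse}) below is a condensed form of the Lagrangian bound in \cite{StoRic}. Two-sided deviation bounds around the typical value of the norm, with unspecified constants, appear in \cite{Schechtman,LMPV}. Here the radius is deliberately moved away from that value.

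Section \ref{sec:joint} contains the estimate for an arbitrary radius. In Section \ref{sec:lift} we choose the radius, obtain the two bounds, and check them against the tables of \cite{StoRic}. Section \ref{sec:conc} has some closing comments.

\section{Bounding $\xi_{uric}$ and $\xi_{lric}$ together}
\label{sec:joint}

For $b>0$ define
\begin{equation}
D(b)=\max_{\x\in\Sric}\left|\frac{\|A\x\|_2}{\sqrt n}-b\right|
=\max\left\{\frac{\xi_{uric}}{\sqrt n}-b,\; b-\frac{\xi_{lric}}{\sqrt n}\right\}.\label{eq:D}
\end{equation}
The goal of this section is a bound on the exponential moments of $D(b)$. Below, $\g\in\mathbb{R}^m$, $\h\in\mathbb{R}^n$ and $g_0\in\mathbb{R}$ are standard Gaussian, independent of each other and of $A$.

\subsection{Probabilistic approach to bounding a Lipschitz function of $A\x$}

We use Gaussian integration by parts in the following form. If $W$ is a centered, possibly degenerate, Gaussian vector and $G$ is a $C^1$ function such that $G$ and $\nabla G$ grow at most exponentially, then
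\begin{equation}
E\big(W_aG(W)\big)=\sum_{a'}E(W_aW_{a'})\,E\,\partial_{a'}G(W).\label{eq:ibp}
\end{equation}

\begin{lemma}\label{lem:lip}
Let $S$ be a nonempty set of unit vectors in $\mathbb{R}^n$, let $f:\mathbb{R}^m\to\mathbb{R}$ be $1$-Lipschitz, and let $\lambda>0$. Then
\begin{equation}
e^{\lambda^2/2}\,E\sup_{\x\in S}e^{\lambda f(A\x)}\leq Ee^{\lambda f(\g)}\;E\sup_{\x\in S}e^{\lambda\h^T\x}.\label{eq:lip}
\end{equation}
\end{lemma}

\begin{proof}
By monotone convergence along a countable dense subset, we may assume $S=\{\x_1,\dots,\x_l\}$. We may also assume that $f$ is smooth with bounded second derivatives, since mollification preserves the Lipschitz bound and approximates $f$ uniformly.

Consider the vectors $X_i=(A\x_i,g_0)$ and $Y_i=(\g,\h^T\x_i)$ in $\mathbb{R}^{m+1}$. With $\rho_{ij}=\x_i^T\x_j\leq1$,
\begin{equation}
C_{ij}:=EX_iX_j^T-EY_iY_j^T
=\begin{pmatrix}\rho_{ij}I_m&0\\0&1\end{pmatrix}-\begin{pmatrix}I_m&0\\0&\rho_{ij}\end{pmatrix}
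=(1-\rho_{ij})\begin{pmatrix}-I_m&0\\0&1\end{pmatrix}.\label{eq:cov}
\end{equation}
In particular $C_{ii}=0$. Fix $p>1$ and put
\[
F(v)=\Big(\sum_{i=1}^l e^{p\lambda v_i}\Big)^{1/p},\qquad
H\big((\z_1,s_1),\dots,(\z_l,s_l)\big)=F\big(f(\z_1)+s_1,\dots,f(\z_l)+s_l\big).
\]
The function $H$ and its first two derivatives grow at most exponentially. Write $\nabla_i$ for the gradient in $(\z_i,s_i)$. For $i\neq j$,
\begin{equation}
\nabla_i\nabla_j^TH=\partial_i\partial_jF\cdot\binom{\nabla f(\z_i)}{1}\binom{\nabla f(\z_j)}{1}^T,\qquad
\partial_i\partial_jF=(1-p)\lambda^2F^{1-2p}e^{p\lambda(v_i+v_j)}\leq0.\label{eq:hess}
\end{equation}
Let $Z=\sqrt t\,X+\sqrt{1-t}\,Y$, and denote its blocks by $(\z_i,s_i)$. For $0<t<1$ we differentiate, apply (\ref{eq:ibp}) to $W=(X,Y)$, and insert (\ref{eq:cov}) and (\ref{eq:hess}). With $\langle\cdot,\cdot\rangle$ the entrywise inner product of matrices, this gives
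\begin{align*}
\frac{d}{dt}EH(Z)&=\frac12\sum_iE\Big[\Big(\frac{X_i}{\sqrt t}-\frac{Y_i}{\sqrt{1-t}}\Big)^T\nabla_iH(Z)\Big]
=\frac12\sum_{i,j}\big\langle C_{ij},E\,\nabla_i\nabla_j^TH(Z)\big\rangle\\
&=\frac12\sum_{i\neq j}(1-\rho_{ij})\,E\Big[\partial_i\partial_jF\cdot\big(1-\nabla f(\z_i)^T\nabla f(\z_j)\big)\Big]\leq0,
\end{align*}
because $\|\nabla f\|_2\leq1$. As $EH(Z)$ is continuous on $[0,1]$, we get $EH(X)\leq EH(Y)$. Since $\max_ie^{\lambda v_i}\leq F(v)\leq l^{1/p}\max_ie^{\lambda v_i}$, letting $p\to\infty$ yields
\[
E\max_ie^{\lambda(f(A\x_i)+g_0)}\leq E\max_ie^{\lambda(f(\g)+\h^T\x_i)}.
\]
Both sides factor by independence, and $Ee^{\lambda g_0}=e^{\lambda^2/2}$.
\end{proof}

\subsection{Bounding $D(b)$}

Let $m\geq2$ and $b,c>0$. We use Lemma \ref{lem:lip} with
\[
S=\Sric,\qquad \lambda=c\sqrt n,\qquad f(\z)=\big|\,\|\z\|_2-r_0\big|,\qquad r_0=b\sqrt n.
\]
The left side of (\ref{eq:lip}) is then $e^{\lambda^2/2}Ee^{cnD(b)}$. Each factor on the right is handled by one scalar inequality.

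For the first factor, set $d=m-1$ and
\begin{equation}
J(b,a)=\frac{b^2-a}{2}-\frac a2\log\frac{b^2}{a}\qquad(a,b>0).\label{eq:J}
\end{equation}
The density of $\|\g\|_2$ is $q(r)=r^de^{-r^2/2}/\kappa$ for $r>0$, where $\kappa=2^{m/2-1}\Gamma(m/2)$. Stirling's inequality $\Gamma(u)\geq\sqrt{2\pi}\,u^{u-1/2}e^{-u}$ gives $\kappa\geq\sqrt{\pi/e}\,(m/e)^{d/2}\geq(d/e)^{d/2}$. The function $r^de^{-r_0r}$ is largest at $r=d/r_0$, so
\begin{equation}
q(r)\,e^{(r-r_0)^2/2}=\frac{e^{r_0^2/2}}{\kappa}\,r^de^{-r_0r}
\leq e^{r_0^2/2}\Big(\frac ed\Big)^{d/2}\Big(\frac{d}{er_0}\Big)^d=e^{nJ(b,d/n)}.\label{eq:dens}
\end{equation}
Using $e^{\lambda|u|}\leq e^{\lambda u}+e^{-\lambda u}$ and $2\sqrt{2\pi}<6$, we obtain
\begin{equation}
Ee^{\lambda f(\g)}\leq e^{nJ(b,d/n)}\int_{\mathbb{R}}e^{\lambda|u|-u^2/2}\,du\leq6\,e^{\lambda^2/2}\,e^{nJ(b,d/n)}.\label{eq:first}
\end{equation}

For the second factor, take $\gamma>c/2$ and $\nu\geq0$. Summing $\sqrt n\,h_ix_i\leq n\gamma x_i^2+h_i^2/(4\gamma)$ over the support of $\x\in\Sric$ gives
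\begin{equation}
\sqrt n\,\h^T\x\leq n\gamma+\sum_{i:\,x_i\neq0}\frac{h_i^2}{4\gamma}
\leq n\gamma+k\nu+\sum_{i=1}^n\Big(\frac{h_i^2}{4\gamma}-\nu\Big)_+,\label{eq:sparse}
\end{equation}
where $u_+=\max\{u,0\}$. The last sum does not involve $\x$, and its terms are independent. Splitting the Gaussian integral at $|h_1|=2\sqrt{\gamma\nu}$ shows that
\begin{equation}
I^{(uric)}:=Ee^{c\left(h_1^2/(4\gamma)-\nu\right)_+}
=\erf\big(\sqrt{2\gamma\nu}\big)+\frac{e^{-c\nu}}{\sqrt{1-c/(2\gamma)}}\,\erfc\big(\sqrt{\nu(2\gamma-c)}\big).\label{eq:Ibig}
\end{equation}
As in \cite{StoRic}, where $c,\gamma,\nu$ are called $c_3^{(s)},\gamma_{uric}^{(s)},\nu_{uric}^{(s)}$, define
\begin{equation}
I_{uric}(c,\beta)=\inf_{\gamma>c/2,\ \nu\geq0}\Big(\nu\beta+\gamma+\frac1c\log I^{(uric)}\Big).\label{eq:Iuric}
\end{equation}
Then (\ref{eq:sparse}) implies
\begin{equation}
E\max_{\x\in\Sric}e^{\lambda\h^T\x}\leq e^{cnI_{uric}(c,k/n)}.\label{eq:second}
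\end{equation}
The next lemma records the outcome.

\begin{lemma}\label{lem:D}
Let $m\geq2$, $1\leq k\leq n$ and $b,c>0$, and put
\[
R_n(b,c)=\frac1cJ\Big(b,\frac{m-1}{n}\Big)+I_{uric}\Big(c,\frac kn\Big).
\]
Then $Ee^{cnD(b)}\leq6e^{cnR_n(b,c)}$. Consequently, for every $\epsilon>0$,
\begin{equation}
ED(b)\leq R_n(b,c)+\frac{\log6}{cn},\qquad P\big(D(b)\geq R_n(b,c)+\epsilon\big)\leq6e^{-c\epsilon n}.\label{eq:Dbounds}
\end{equation}
\end{lemma}

\begin{proof}
Insert (\ref{eq:first}) and (\ref{eq:second}) into (\ref{eq:lip}) and cancel $e^{\lambda^2/2}$. Jensen's and Markov's inequalities then give (\ref{eq:Dbounds}).
\end{proof}

\section{Lowering $\xi_{uric}$'s and lifting $\xi_{lric}$'s bounds}
\label{sec:lift}

\subsection{Choosing the radius}

Write $\xi_+=\xi_{uric}$ and $\xi_-=-\xi_{lric}$. By (\ref{eq:D}), for every $b>0$,
\begin{equation}
\xi_\pm/\sqrt n\leq\pm b+D(b).\label{eq:pm}
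\end{equation}
In view of Lemma \ref{lem:D} we should minimize $\pm b+J(b,\alpha)/c$. The minimizer is
\[
b_\pm=\frac{\sqrt{c^2+4\alpha}\mp c}{2},\qquad\mbox{the positive root of}\qquad b^2\pm cb=\alpha.
\]
The spherical terms in Theorems 1 and 2 of \cite{StoRic} are given, with the upper and the lower sign respectively, by
\begin{equation}
\widehat\gamma_\pm=\frac{2c\pm\sqrt{4c^2+16\alpha}}{8},\qquad
I_{sph}^\pm(c,\alpha)=\widehat\gamma_\pm-\frac{\alpha}{2c}\log\Big(1-\frac{c}{2\widehat\gamma_\pm}\Big).\label{eq:Isph}
\end{equation}
We have $2\widehat\gamma_\pm=c\pm b_\pm$, and hence $1-c/(2\widehat\gamma_\pm)=b_\pm/(b_\pm\pm c)=b_\pm^2/\alpha$. Also $(b_\pm^2-\alpha)/(2c)=\mp b_\pm/2$. Therefore
\begin{equation}
\pm b_\pm+\frac{J(b_\pm,\alpha)}{c}=\pm\frac{b_\pm}{2}-\frac{\alpha}{2c}\log\frac{b_\pm^2}{\alpha}=-\frac c2+I_{sph}^\pm(c,\alpha).\label{eq:match}
\end{equation}
We have arrived at the two theorems of \cite{StoRic}, which we state as one.

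\begin{theorem}[lowered upper bound and lifted lower bound]\label{thm:main}
Let $A$ be an $m\times n$ matrix of independent standard normals, and let $n\to\infty$ with $m/n\to\alpha>0$ and $k/n\to\beta\in(0,1]$. With $I_{uric}$ as in (\ref{eq:Ibig})--(\ref{eq:Iuric}) and $I_{sph}^\pm$ as in (\ref{eq:Isph}), set
\[
B_\pm=\frac{1}{\sqrt\alpha}\,\inf_{c>0}\Big(-\frac c2+I_{uric}(c,\beta)+I_{sph}^\pm(c,\alpha)\Big).
\]
Then
\begin{equation}
\limsup_{n\to\infty}\frac{E\xi_{uric}}{\sqrt m}\leq B_+,\qquad
\liminf_{n\to\infty}\frac{E\xi_{lric}}{\sqrt m}\geq-B_-.\label{eq:mean}
\end{equation}
Moreover, for any constants $\xi^{(u)}>B_+$ and $\xi^{(l)}<-B_-$,
\begin{equation}
P\big(\xi_{uric}\leq\xi^{(u)}\sqrt m\big)\to1,\qquad P\big(\xi_{lric}\geq\xi^{(l)}\sqrt m\big)\to1,\label{eq:prob}
\end{equation}
and the convergence is exponentially fast in $n$.
\end{theorem}

\begin{proof}
Fix a sign and $c>0$. The function $J$ is continuous, and $I_{uric}(c,\cdot)$ is upper semicontinuous, being an infimum of affine functions. So (\ref{eq:match}) gives
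\begin{equation}
\limsup_{n\to\infty}\big(\pm b_\pm+R_n(b_\pm,c)\big)\leq-\frac c2+I_{uric}(c,\beta)+I_{sph}^\pm(c,\alpha)=:L_\pm(c).\label{eq:limit}
\end{equation}
By (\ref{eq:pm}) and the first part of (\ref{eq:Dbounds}), $\limsup E\xi_\pm/\sqrt n\leq L_\pm(c)$. Dividing by $\sqrt\alpha$ and taking the infimum over $c$ proves (\ref{eq:mean}).

Now let $\theta>B_\pm$, and choose $c,\epsilon>0$ with $L_\pm(c)+\epsilon<\theta\sqrt\alpha$. For large $n$, (\ref{eq:limit}) gives $\pm b_\pm+R_n(b_\pm,c)+\epsilon\leq\theta\sqrt{m/n}$. By (\ref{eq:pm}) and the second part of (\ref{eq:Dbounds}), $P(\xi_\pm>\theta\sqrt m)\leq6e^{-c\epsilon n}$. Taking $\theta=\xi^{(u)}$ with the upper sign and $\theta=-\xi^{(l)}$ with the lower sign proves (\ref{eq:prob}).
\end{proof}

\noindent\textbf{Remark:} The wording differs from that of \cite{StoRic} in three places. First, that paper writes $\lim$ in (\ref{eq:mean}). Convergence of the means is proved neither there nor here, and (\ref{eq:mean}) bounds every limit point. Second, it allows the endpoints $c=0$ and $\gamma=c/2$, which are meaningful only as limits and are thus covered by our infima. Third, its Theorem 2 is printed with $\min_c-(\cdots)$ in the bound on the mean, and without the minus sign in the condition on the threshold. Its derivation and tables use the stronger bound $-\min_c(\cdots)$, which is the one proved above. The squared forms of (\ref{eq:prob}) stated there are the same events when the thresholds are nonnegative.

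\medskip

The closed-form bounds of \cite[Lemmas 2 and 5]{StoRic} follow by letting $c\to0$.

\begin{corollary}[closed-form bounds]
In the setting of Theorem \ref{thm:main}, let
\[
w=\sqrt{\beta+\frac{2}{\sqrt\pi}\erfinv(1-\beta)\,e^{-(\erfinv(1-\beta))^2}}.
\]
Then (\ref{eq:mean}) and (\ref{eq:prob}) hold with $1+w/\sqrt\alpha$ in place of $B_+$ and $1-w/\sqrt\alpha$ in place of $-B_-$.
\end{corollary}

\begin{proof}
Put $\tau=\sqrt2\erfinv(1-\beta)$, so that $P(|h_1|>\tau)=\beta$ and $E(h_1^2\,1_{|h_1|>\tau})=w^2$. Take $\gamma=w/2$ and $\nu=\tau^2/(4\gamma)$ in (\ref{eq:Iuric}). As $c\to0$,
\[
\nu\beta+\gamma+\frac1c\log I^{(uric)}\to\nu\beta+\gamma+E\Big(\frac{h_1^2}{4\gamma}-\nu\Big)_+=\gamma+\frac{w^2}{4\gamma}=w,
\]
while $I_{sph}^\pm(c,\alpha)\to\pm\sqrt\alpha$. Hence $B_\pm\leq\pm1+w/\sqrt\alpha$.
\end{proof}

\subsection{Numerical results -- lowered and lifted bounds}

Table \ref{tab:check} illustrates the two radii for $\alpha=0.5$ and $\beta=0.05$. It plays no part in the proof. The parameters $c,\nu,\gamma$ are those reported in \cite{StoRic}, the column $I$ is the value of the objective in (\ref{eq:Iuric}), and the last column is $(b_\pm\pm(J/c+I))/\sqrt\alpha$. Both results agree with the tables of \cite{StoRic}. The typical value of $\|A\x\|_2/\sqrt n$ is $\sqrt\alpha\approx0.7071$, so the upper bound comes from a sphere smaller than the typical one and the lower bound from a larger one.

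\begin{table}[h]
\caption{The two bounds for $\alpha=0.5$, $\beta/\alpha=0.1$}\label{tab:check}\vspace{.1in}
\centering
\begin{tabular}{||l|c|c|c|c|c|c|c||}\hline\hline
 & $c$ & $\nu$ & $\gamma$ & $b_\pm$ & $J(b_\pm,\alpha)/c$ & $I$ & bound\\ \hline\hline
$\xi_{uric}/\sqrt m$ & $0.4033$ & $3.7775$ & $0.3388$ & $0.5336$ & $0.0821$ & $0.5955$ & $1.7129$\\ \hline
$\xi_{lric}/\sqrt m$ & $1.1883$ & $3.0940$ & $0.6310$ & $1.5177$ & $0.4375$ & $0.8244$ & $0.3618$\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conc}

The lowered and lifted bounds of \cite{StoRic} are two instances of Lemma \ref{lem:D}, which confines the image of $\Sric$ to a shell around a sphere of any prescribed radius. That lemma rests on the covariance identity (\ref{eq:cov}) and the scalar inequalities (\ref{eq:dens}) and (\ref{eq:sparse}). Gaussian interpolation is still used, once, but no comparison theorem, large deviation result or concentration inequality is invoked.

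Sparsity enters only through (\ref{eq:sparse}), so another set of unit vectors requires only a substitute for (\ref{eq:second}). Likewise, the Euclidean norm of $A\x$ enters only through the choice of $f$. Another norm, scaled to be $1$-Lipschitz, requires only a substitute for (\ref{eq:first}).

\end{document}
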